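# The Limits of Convex Duality for Batch Normalization: Sharp Duality Gaps and Hardness from the Stabilizing Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer ReLU networks with Batch Normalization (BN) and weight decay have an exact convex formulation, solvable in polynomial time in fixed dimension. That formulation omits the constant $\epsilon$ which BN adds to the variance. In this work, we determine how much of it survives when $\epsilon>0$. For standardized data in dimension $d\ge2$ and small fixed weight decay, the convex program misses the optimal value by $\Theta(\epsilon^{(d+3)/(3d+6)})$ in the worst case. Furthermore, no polynomial-time algorithm achieves a better exponent unless P = NP. Hence the convex program is no longer exact, but its order of accuracy is the best possible. In particular, for every fixed $\epsilon>0$, training at unrestricted width is NP-hard with two input features. It is also NP-hard in the high-dimensional regime, where the problem with $\epsilon=0$ has a closed-form solution.

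## 1 Introduction

BN (Ioffe & Szegedy, 2015) centers each pre-activation and divides it by $\sqrt{\text{variance}+\epsilon}$, where typically $\epsilon=10^{-5}$. Theoretical studies often set $\epsilon=0$. In that setting, Ergen et al. (2022) showed that training a two-layer ReLU network with BN and weight decay is equivalent to a convex program on whitened data. They obtained polynomial-time training in fixed dimension, and closed-form solutions for data of full row rank.

Their derivation uses scale invariance to discard the penalty on the first-layer weights. This penalty pushes the weights toward zero, which is precisely where $\epsilon$ matters. Therefore, we ask how accurate the convex program is for $\epsilon>0$, and whether any tractable method is more accurate.

### 1.1 Related Work

**Convex Neural Networks and BN:** Pilanci & Ergen (2020) gave exact convex programs for two-layer ReLU networks. The extension to BN by Ergen et al. (2022) is the work closest to ours. The interaction of weight decay with the scale invariance of BN was studied by van Laarhoven (2017).

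**Hardness of Training:** Wang & Pilanci (2023) proved that weight-decay training without BN is hard to approximate when the dimension grows. Froese & Hertrich (2023) proved NP-hardness in dimension two for unregularized networks of prescribed width. Neither result covers fixed dimension together with unrestricted width, where the convex programs run in polynomial time.

**Concave Penalties:** Weight decay on a product of factors is known to produce fractional penalties (Hoff, 2017). Least squares with such penalties is NP-hard for general design matrices (Chen et al., 2014). Pieper & Petrosyan (2022) and Nakhleh & Nowak (2025) impose concave penalties on ReLU networks to make them sparse. In our problem, BN itself creates the penalty.

**Sparse Approximation:** The rate $m^{-1/2-3/(2d)}$ for approximation by $m$ neurons originates in the study of zonoids (Bourgain & Lindenstrauss, 1988; Bourgain et al., 1989; Matoušek, 1996; Siegel, 2023). Our upper bound adapts their clustering and sampling methods. Our lower bounds need a further construction, which makes a hard function the regularized optimum for labels of bounded norm and encodes an NP-hard problem at the same rate.

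### 1.2 Our Contributions

Let $\tau_d:=\frac{d+3}{3d+6}$.

- We show that $\epsilon$ adds a concave penalty to each neuron while leaving the dual problem unchanged.
- We prove that the worst-case duality gap has exact order $\epsilon^{\tau_d}$ for every $d\ge2$.
- As our main result, we prove that accuracy $\epsilon^{\tau_d+\eta}$ is NP-hard to achieve for every fixed $d\ge 2$ and $\eta>0$.
- We deduce that, unless P = NP, neither polynomial-time training nor the closed-form solutions extend to any $\epsilon>0$.

### 1.3 Preliminaries

**Notation:** We view a dataset of $n$ samples as a uniformly random pair $(x,y)\in\mathbb R^d\times\mathbb R$. Our definitions also apply to any distribution with finite second moments. We write $\langle g,g'\rangle=\mathbb E[gg']$ and $\|g\|^2=\langle g,g\rangle$, and use $|\cdot|$ for the Euclidean norm. The covariance of $x$ is $S$. We call the data *standardized* if
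$$\tfrac12I\preceq S\preceq2I\quad\text{and}\quad\|y\|\le1.$$
Unless stated otherwise, $C$ and the constants in $\lesssim$ depend only on $d$ and the regularization parameter $\beta>0$. All proofs are in the Appendix.

We consider full-batch BN and the training problem
$$\mathrm{BN}_{\gamma,\alpha}(g):=\gamma\,\frac{g-\mathbb Eg}{\sqrt{\operatorname{Var}g+\epsilon}}+\alpha,\qquad f_\theta:=\sum_{j=1}^ma_j\big(\mathrm{BN}_{\gamma_j,\alpha_j}(w_j\cdot x)\big)_+,$$
$$p^*_\epsilon:=\inf_{m,\theta}\ \frac12\|f_\theta-y\|^2+\frac\beta2\sum_{j=1}^m\big(|w_j|^2+\gamma_j^2+\alpha_j^2+a_j^2\big).\tag{1}$$
For $\epsilon=0$, this is the two-layer problem of Ergen et al. (2022) with labels $y_i/\sqrt n$. As in their objective, all parameters are regularized.

### 1.4 Overview of Our Results

We first eliminate the BN parameters. For $c,\kappa\ge0$ and an affine function $z$ of $x$, define
$$\psi(c,\kappa):=\inf_{q>0}\Big\{\frac c2\Big(q-\frac1q\Big)^2+\kappa q\sqrt c\Big\},\qquad R_\epsilon(z):=\psi\Big(\|z\|,\sqrt\epsilon\,\frac{|\nabla z|}{\|z\|}\Big).$$

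**Lemma 1.1.** *We have*
$$p_\epsilon^*=\inf\ \frac12\Big\|\sum_j\sigma_j(z_j)_+-y\Big\|^2+\beta\sum_j\big(\|z_j\|+R_\epsilon(z_j)\big),\tag{2}$$
*where the infimum is over finite families of signs $\sigma_j$ and affine functions $z_j$ with $\|z_j\|>0$. The function $\psi$ is nonnegative, nondecreasing in both arguments, and concave and subadditive in $c$. Moreover,*
$$\kappa\sqrt c-\kappa^2/8\le\psi(c,\kappa)\le\kappa\sqrt c.\tag{3}$$

Since $R_\epsilon\ge0$ and $R_\epsilon(\lambda z)=O(\sqrt\lambda)$ as $\lambda\to\infty$, the new term does not change the convex conjugate of the regularizer. Thus, for every $\epsilon$, the dual of (2) with respect to the network output is
$$\max_v\ \langle v,y\rangle-\tfrac12\|v\|^2\quad\text{s.t.}\quad|\langle v,z_+\rangle|\le\beta\|z\|\ \text{ for all affine }z.$$

By Theorem 2.2 of Ergen et al. (2022) and its proof, this dual has value $p_0^*$. That value is attained by a second-order cone program with one pair of blocks for each of the $O(n^d)$ activation patterns of affine functions. Therefore, $p_\epsilon^*-p_0^*$ is both the duality gap of (1) and the error of the convex program.

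## 2 Duality Gap

In this section, we determine the worst-case size of the gap.

**Theorem 2.1.** *For every standardized dataset and every $\epsilon\in(0,1]$,*
$$0\le p_\epsilon^*-p_0^*\le C\epsilon^{\tau_d}.$$
*The gap is also at most $C_\beta\,\epsilon^{1/3}$, where $C_\beta$ does not depend on $d$.*

**Remark 2.1.** The proof randomly prunes a solution of the convex program. Hence it also supplies a network whose objective in (1) is within $C\epsilon^{\tau_d}$ of optimal.

**Theorem 2.2.** *For each $d\ge2$ there is $\beta_d>0$ with the following property. For every $\beta\in(0,\beta_d]$ and all sufficiently small $\epsilon>0$, some standardized dataset satisfies*
$$p_\epsilon^*-p_0^*\ge\epsilon^{\tau_d}/C.$$

**Remark 2.2.** On any single dataset, (3) gives a gap of $O(\sqrt\epsilon)$. This rate is not uniform over datasets, since $\tau_2=5/12$ and $\tau_d$ decreases to $1/3$.

## 3 Computational Hardness

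A duality gap leaves open the possibility that another tractable formulation is exact, or at least more accurate. We now rule this out.

### 3.1 Fixed Dimension

**Theorem 3.1.** *Fix $d\ge2$, a rational $\beta\in(0,\beta_d]$, and $\eta>0$. Suppose that an algorithm, given a rational standardized dataset and a rational $\epsilon\in(0,1]$, estimates $p_\epsilon^*$ within $\epsilon^{\tau_d+\eta}$ in time polynomial in the input length and $1/\epsilon$. Then P = NP.*

**Remark 3.1.** The same conclusion holds for algorithms that return a network within $\epsilon^{\tau_d+\eta}$ of optimal, since its objective can be evaluated. By Theorems 2.1 and 3.1, $\tau_d$ is the exact threshold exponent for polynomial-time approximation.

### 3.2 Fixed $\epsilon$ and the High-dimensional Regime ($n\le d$)

**Corollary 3.1.** *Fix any rationals $\epsilon,\beta>0$. Unless P = NP, no algorithm estimates $p^*_\epsilon$ within a given $\delta$ in time polynomial in the input length and $1/\delta$. This holds for datasets with $d=2$. It also holds for datasets with $n\le d$ whose data matrix has full row rank.*

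The datasets in this corollary are not required to be standardized. At $\epsilon=0$, both classes are tractable by Theorems 2.2 and 2.1 of Ergen et al. (2022), respectively.

## 4 Construction of the Hard Instances

One construction proves both lower bounds. Its convex optimum consists of many translated copies of a fractional matching. The concave penalty makes an integral matching cheaper, so the gap reveals whether one exists. The copies fill all $d$ dimensions of the space of hyperplanes, which gives the exponent $\tau_d$. Throughout, $d\ge2$.

### 4.1 Matchings and Target Function

Let $A_{-1},A_0,A_1\subseteq\{1,\dots,K\}$ have $N\ge1$ elements each. A *line* is a pair $e=(s_e,b_e)\in\mathbb Z^2$ such that $e(i):=s_ei+b_e\in A_i$ for $i=-1,0,1$. Let $\mathcal E$ be the set of lines. Then $|\mathcal E|\le K^2$ and $|s_e|\le K$.

A *fractional matching* is a map $\pi:\mathcal E\to[0,\infty)$ with
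$$\sum_{e:\,e(i)=a}\pi(e)=1\qquad\text{for all }i\text{ and all }a\in A_i.$$
It is a *matching* if its values lie in $\{0,1\}$. Its *moments* are the numbers $\sum_e\pi(e)s_e^kb_e^l$ with $k+l\le d$.

Fix a fractional matching $\pi^\circ$ and integers $L\ge C_0K^{4d+8}$ and $P\ge L^3$, where $C_0=C_0(d,\beta)$ is sufficiently large. Set
$$M=P^d,\qquad h=\frac1{L^2P},\qquad\mu=\frac1{8NM}.$$
Choose any
$$\epsilon\in[L\mu^3h^6,\ 4L\mu^3h^6],\qquad\text{and put}\quad G=M\sqrt{\epsilon\mu}.\tag{4}$$
Here $M$ is the number of copies, and $G$ is approximately the concave penalty of one neuron per copy.

We write inputs as $x=(t,r)\in\mathbb R^{d-1}\times\mathbb R$. For $\ell=(s,b)\in\mathbb R^{d-1}\times\mathbb R$ and a finitely supported $\Pi:\mathbb Z^d\to\mathbb R$, let
$$\ell(t)=s\cdot t+b,\qquad z_\ell(t,r)=r-h\,\ell(t),\qquad F_\Pi=\mu\sum_\ell\Pi(\ell)(z_\ell)_+.$$
We identify a line $e$ with $(s_e,0,\dots,0,b_e)\in\mathbb Z^d$ and put
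$$\Gamma=L\mathbb Z\times\mathbb Z^{d-2}\times L\mathbb Z,\qquad W=\{L,2L,\dots,PL\}^d\subset\Gamma.$$
Since $L>2K$, each point of $\Gamma+\mathcal E$ has a unique representation $k+e$. Define $\Pi^\circ(k+e)=\pi^\circ(e)$ for $k\in W$, and $\Pi^\circ=0$ elsewhere. The target function is $F:=F_{\Pi^\circ}$.

### 4.2 Inputs

Let $\mathcal T=\{0,\pm\mathbf u_1,\dots,\pm\mathbf u_{d-1}\}$, where the $\mathbf u_j$ are the standard basis vectors of $\mathbb R^{d-1}$. We draw $x$ from the following mixture, which is discretized in Appendix D.1.

| Component | Weight | Distribution |
|---|---|---|
| Background | $1/2$ | density proportional to $(1+\lvert x\rvert^2)^{-(d+3)/2}$ |
| Inner columns | $1/32$ | uniform on $\mathcal T\times(\frac h2\mathbb Z\cap[-\frac12,\frac12])$ |
| Outer columns | $1/32$ | uniform on $\mathcal T\times\{\pm1,\pm2\}$ |
| Slabs | $1/32$ | uniform on $(\{-1,0,1\}+[-\frac1L,\frac1L])\times[-1,1]^{d-2}\times[-\frac{10d}L,\frac{10d}L]$ |
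| Corners | $13/32$ | uniform on $\{\pm r_1\}\times\dots\times\{\pm r_d\}$ |

Every component is invariant under sign changes of the coordinates. The background is a scaled Student distribution with three degrees of freedom and covariance $I$. The next three components together contribute at most $3/8$ to each variance. Hence we can choose $r_j\in[\frac12,2]$ so that $\mathbb Ex=0$ and $S=I$. In particular, $\|z\|^2=|\nabla z|^2+z(0)^2$ for affine $z$.

### 4.3 Labels

For $t\in\mathcal T$, let
$$\Lambda_t=\{\ell(t):\ell\in\Gamma+\mathcal E\}\cap[-3LP,3LP],\qquad D(\ell)=\max_{t\in\mathcal T}\operatorname{dist}(\ell(t),\Lambda_t).$$
Note that $D=0$ on $W+\mathcal E$. The next lemma gives a dual certificate that charges each neuron according to $D$.

**Lemma 4.1.** *There is a function $v$ with $\|v\|\le C_d$, where $C_d$ depends only on $d$, such that $Q(z):=\|z\|-\langle v,z_+\rangle$ has the following properties.*

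1. *$0\le Q(z)\le\sqrt2\|z\|$ for every affine $z$.*
2. *$Q(\lambda z_\ell)\gtrsim|\lambda|h^2D(\ell)$ for all $\lambda\in\mathbb R$ and $\ell\in\mathbb R^d$. If $D(\ell)=0$, then $Q(\lambda z_\ell)=0$.*
3. *$Q(z)\gtrsim\|z\|$ if $z$ does not depend on $r$.*

We set $\beta_d=1/(4C_d)$ and, for $\beta\le\beta_d$, take the labels
$$y=F+\beta v.$$
Since $\|z_\ell\|\le2$ on $W+\mathcal E$, we have $\|F\|\le2\mu NM=1/4$. Thus $\|y\|\le1/2$.

**Proposition 4.1.** *For this distribution, the following statements hold.*

*(a) In all cases, $p_\epsilon^*-p_0^*\ge\beta G(N-0.1)$.*

*(b) If some matching has the same moments as $\pi^\circ$, then $p_\epsilon^*-p_0^*\le\beta G(N+0.1)$.*

*(c) If no matching exists, then $p_\epsilon^*-p_0^*\ge\beta G(N+0.3)$.*

## 5 Concluding Remarks

We showed that the convex formulation of two-layer BN networks loses exactness when the stabilizing constant is restored. Its worst-case error is $\Theta(\epsilon^{(d+3)/(3d+6)})$, and no polynomial-time method improves this exponent unless P = NP. Our lower bounds use constructed data and require $d\ge2$. They also rely on weight decay in the first layer, without which $\epsilon$ can be scaled away. The gap on natural datasets, and its analogues for mini-batch BN and deeper networks, are not addressed here.

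# Appendix

## A Proof of Lemma 1.1

Consider a neuron with pre-activation $\tilde z=\mathrm{BN}_{\gamma,\alpha}(w\cdot x)$. Its gradient is $u=\gamma w/\sqrt{w^\top Sw+\epsilon}$. If $u\ne0$, then
$$\gamma^2=u^\top Su+\epsilon|u|^2/|w|^2,\qquad\|\tilde z\|^2=u^\top Su+\alpha^2.$$
For a given $\tilde z$, the length of $w$ is free, and the infimum of $|w|^2+\epsilon|u|^2/|w|^2$ is $2\sqrt\epsilon|u|$. Thus the infimal penalty of the neuron, divided by $\beta$, is
$$\tfrac12\big(a^2+\|\tilde z\|^2\big)+\sqrt\epsilon\,|\nabla\tilde z|.\tag{5}$$
This also holds for $u=0$, by taking $\gamma=0$ and $w\to0$.

Neurons with $a=0$ or $\|\tilde z\|=0$ can be deleted. Any other neuron outputs $\pm z_+$ with $z=|a|\tilde z$. Fixing $z$, writing $|a|=\sqrt{\|z\|}/q$, and minimizing (5) over $q$ gives $\|z\|+R_\epsilon(z)$. This proves (2).

The function $\psi$ is an infimum of nonnegative functions that are nondecreasing in both arguments, concave in $c$, and zero at $c=0$. It inherits these properties, which imply subadditivity.

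The choice $q=1$ gives the upper bound in (3). The lower bound is clear for $q\ge1$. For $q<1$, we have $1/q-q\ge2(1-q)$, so the expression is at least
$$\kappa\sqrt c+2c(1-q)^2-\kappa\sqrt c\,(1-q)\ge\kappa\sqrt c-\kappa^2/8.\qquad\square$$

## B Proof of Theorem 2.1

The gap is nonnegative by (2). Let $\xi=(S^{-1/2}(x-\mathbb Ex),1)\in\mathbb R^{d+1}$. Write a minimizer of (2) at $\epsilon=0$ as
$$f_0=\sum_j\sigma_jc_j(\theta_j\cdot\xi)_+,\qquad|\theta_j|=1,\quad c_j>0.$$
Comparison with the zero network gives $B:=\sum_jc_j\le1/(2\beta)$. Fix an integer $m\ge1$ and put $\delta=m^{-1/d}$.

**Clustering the neurons:** We use the following bound of Haussler (1995, Corollary 1). For any probability measure, a class of VC dimension at most $d$ contains at most $O_d(\delta^{-d})$ sets whose pairwise symmetric differences have measure at least $\delta$. We apply it as in Matoušek (1996) and Siegel (2023).

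Let $H_\theta=\{\xi:\theta\cdot\xi\ge0\}$, and let $\nu$ be the law of $\xi$ reweighted by $|\xi|^2/(d+1)$. Assign each $\theta_j$ to a facet of the cube containing $\theta_j/|\theta_j|_\infty$. On the facet where coordinate $k$ equals $\pm1$, the sets $H_\theta$ come from a $d$-dimensional affine space of functions, so they have VC dimension at most $d$.

Let $\nu'$ be the law of a vector with entry $1$ in a uniformly chosen coordinate other than $k$, a uniform entry from $[-1,1]$ in coordinate $k$, and zeros elsewhere. For $\theta,\theta'$ on the facet,
$$\nu'(H_\theta\triangle H_{\theta'})=|\theta-\theta'|_1/(2d).$$

On each facet, take a maximal $\delta$-separated set of neurons for the measure $(\nu+\nu')/2$. Radial projection from the boundary of the cube to the sphere is 1-Lipschitz. We therefore obtain at most $Cm$ clusters, each with a unit center $\theta$, whose members satisfy
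$$|\theta_j-\theta|\le4d\delta,\qquad\nu(H_{\theta_j}\triangle H_\theta)\le2\delta.$$
On the symmetric difference, $|\theta_j\cdot\xi|\le4d\delta|\xi|$. Hence
$$\big\|(\theta_j\cdot\xi)_+-\mathbb 1[\xi\in H_\theta]\,\theta_j\cdot\xi\big\|^2\lesssim\delta^3.\tag{6}$$

**Pruning:** Divide the clusters into at most $Cm$ groups, each with a common sign and total coefficient at most $B/m$. Neurons may be split for this purpose. For each group, consider the polytope
$$\Big\{c'\ge0:\ \sum c_j'=\sum c_j,\ \ \sum c_j'\theta_j=\sum c_j\theta_j\Big\}.$$
Its vertices have at most $d+2$ nonzero entries. Independently for each group, replace $c$ by a random vertex with mean $c$.

The resulting network $\hat f$ has mean $f_0$, total coefficient $B$, and at most $Cm$ neurons. The terms of (6) that are linear in $\theta_j$ cancel within each group. So each group contributes an error of squared norm at most $C(B/m)^2\delta^3$. By independence, the expected loss of $\hat f$ exceeds that of $f_0$ by at most $Cm^{-1-3/d}$.

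Since $S\succeq I/2$, we have $|\nabla z|\le\sqrt2\|z\|$. By (3) and Cauchy–Schwarz, the concave penalties of $\hat f$ sum to at most $C\sqrt{\epsilon m}$. Therefore,
$$p_\epsilon^*-p_0^*\lesssim m^{-1-3/d}+\sqrt{\epsilon m}.$$
The choice $m=\lceil\epsilon^{-d/(3d+6)}\rceil$ proves the first bound.

For the second bound, we use Maurey's method. Sample $m$ neurons independently with probabilities $c_j/B$, and give each the coefficient $B/m$. The gap is then at most $B^2/(2m)+\beta\sqrt{2\epsilon mB}$. Take $m=\lceil\epsilon^{-1/3}\rceil$. $\square$

## C Analysis of the Construction

### C.1 Proof of Lemma 4.1

**Background:** Let $\mathbb E_1$ denote expectation under the background, and put $m_1=\mathbb E_1\sqrt{1+|x|^2}$. Under the map $x\mapsto(x,1)/\sqrt{1+|x|^2}$, surface measure on the hemisphere corresponds to $(1+|x|^2)^{-(d+1)/2}dx$. By rotation invariance, $\mathbb E_1[\sqrt{1+|x|^2}\,|z|]$ is thus proportional to $|(\nabla z,z(0))|=\|z\|$. Taking $z=1$ shows that the factor is $m_1$.

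Set $v=4\sqrt{1+|x|^2}/m_1$ on the background. Since $z_+=(|z|+z)/2$, this component contributes $\|z\|+z(0)$ to $\langle v,z_+\rangle$.

**Columns:** For $t\in\mathcal T$, define a continuous function $\phi_t$ by
$$\phi_t(r)=h\operatorname{dist}(r,h\Lambda_t)\ \text{ for }|r|\le1,\qquad\phi_t(r)=|r|\ \text{ for }|r|\ge2,$$
with affine interpolation in between. Since $h\Lambda_t\subset[-\frac12,\frac12]$ and $h\le\frac12$,
$$h\operatorname{dist}(r,h\Lambda_t)\le\phi_t(r)\le\max\{1,|r|\}\qquad\text{for all }r.\tag{7}$$

Let $J_t(r)$ be the jump of $\phi_t'$ at $r$. The difference $\phi_t(\cdot)-\frac12\sum_rJ_t(r)|r-\cdot|$ is affine. Comparing both terms near $\pm\infty$ shows that it is zero, and that
$$\sum_rJ_t(r)=2,\qquad\sum_rrJ_t(r)=0.$$

All jumps occur at column points. On the inner columns, they have size at most $2h$ and each point has probability $\gtrsim h$. On the outer columns, they have size at most $3$ and each point has probability $\gtrsim1$. At each column point, let $v$ be $-J_t(r)/|\mathcal T|$ divided by the probability of that point. These values are bounded in terms of $d$. Put $v=0$ on the slabs and corners. Then $\|v\|\le C_d$.

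**Verifying the properties:** Since $\sum_{t\in\mathcal T}t=0$, the columns contribute
$$-z(0)-\frac1{2|\mathcal T|}\sum_{t,r}J_t(r)|z(t,r)|$$
to $\langle v,z_+\rangle$. Hence $Q(z)=\frac1{2|\mathcal T|}\sum_{t,r}J_t(r)|z(t,r)|$.

Every affine function either equals $\lambda z_\ell$ with $\lambda\ne0$ or does not depend on $r$. In these two cases, respectively,
$$Q(\lambda z_\ell)=\frac{|\lambda|}{|\mathcal T|}\sum_t\phi_t(h\ell(t)),\qquad Q(z)=\frac1{|\mathcal T|}\sum_t|z(t,0)|.$$
Properties 1 and 2 follow from (7), the definition of $\phi_t$, and the bounds $|\lambda|\le\|z\|$ and $|z(t,0)|\le\sqrt2\|z\|$. Property 3 holds because $\mathcal T$ affinely spans $\mathbb R^{d-1}$. $\square$

### C.2 The Excess Objective

For a network $f=\sum_j\sigma_j(z_j)_+$, define the slack of neuron $j$ as
$$g_j=\|z_j\|-\sigma_j\langle v,(z_j)_+\rangle.$$
By Lemma 4.1, $g_j=Q(z_j)\ge0$ if $\sigma_j=1$, and $g_j\ge\|z_j\|/2$ if $\sigma_j=-1$.

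Expanding the square shows that the objective in (2) equals $\beta\langle v,F\rangle+\frac{\beta^2}2\|v\|^2$ plus the *excess*
$$\frac12\|f-F\|^2+\beta\sum_jg_j+\beta\sum_jR_\epsilon(z_j).\tag{8}$$
Every neuron of $F$ has zero slack. Therefore,
$$p_0^*=\beta\mu\sum_\ell\Pi^\circ(\ell)\|z_\ell\|+\frac{\beta^2}2\|v\|^2,\tag{9}$$
and $p_\epsilon^*-p_0^*$ is the infimum of (8).

From (4) and $Mh\ge L$, we also obtain
$$1\le\frac G{\sqrt L\,\mu^2h^3M}\le2,\qquad NG\le h^4,\qquad M\epsilon\le\frac GL.\tag{10}$$
Below, we write $\chi(u)=\exp(-2\pi\sqrt{-1}\,u)$ and $\widehat\Delta(\xi)=\sum_\ell\Delta(\ell)\chi(\xi\cdot\ell)$ for $\xi\in\mathbb R^d$.

### C.3 Proof of Proposition 4.1(b)

Let $\pi^\star$ be the matching, and define $\Pi^\star$ from it in the same way as $\Pi^\circ$. The network $F_{\Pi^\star}$ has $NM$ neurons, all with zero slack. Since $\|z_\ell\|\le1+C/L$ on $W+\mathcal E$, their concave penalties sum to at most $(1+C/L)NG$.

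It remains to bound $\|F_\Delta\|^2$ for $\Delta=\Pi^\star-\Pi^\circ$. Put $\varphi=\pi^\star-\pi^\circ$, so that $\widehat\Delta=\widehat{\mathbb 1_W}\,\widehat\varphi$. The moments of $\varphi$ vanish and $\sum|\varphi|\le2K$. Taylor's theorem gives
$$|\widehat\varphi(\xi)|\lesssim K^{d+2}\min\{|\xi|,|\xi|^{d+1}\},\qquad|\partial_1\widehat\varphi(\xi)|\lesssim K^{d+2}\min\{1,|\xi|^d\}.\tag{11}$$

Both $\pi^\star$ and $\pi^\circ$ cover each element of $A_i$ with total weight one. Thus $\widehat\varphi(\xi)=0$ whenever $\xi_1=i\xi_d$ with $i\in\{-1,0,1\}$. For $\xi=(\omega t,\omega)$ with $|t_1-i|\le1/L$, integrating the second bound in (11) gives
$$|\widehat\varphi(\xi)|\lesssim L^{-1}K^{d+2}\min\{|\xi|,|\xi|^{d+1}\}.\tag{12}$$

Because the moments of degree at most one vanish, $F_\Delta(t,r)=0$ for $|r|\ge\max_{\ell\in W+\mathcal E}|h\ell(t)|$. In particular, $F_\Delta$ vanishes on the corners. Its second derivative in $r$ consists of point masses $\mu\Delta(\ell)$ at the points $h\ell(t)$. By Plancherel's theorem,
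$$\int F_\Delta(t,r)^2\,dr=\frac{\mu^2h^3}{(2\pi)^4}\int|\widehat\Delta(\omega t,\omega)|^2\,\omega^{-4}\,d\omega.\tag{13}$$
The right side is zero when $t_1\in\{-1,0,1\}$, so $F_\Delta$ also vanishes on the columns.

The background has density at most $C(1+|t|^2)^{-(d+3)/2}$. The slabs have density at most $CL^2(1+|t|^2)^{-(d+3)/2}$, and the square of (12) cancels the factor $L^2$. Under the substitution $\xi=(\omega t,\omega)$,
$$(1+|t|^2)^{-(d+3)/2}\,\omega^{-4}\,dt\,d\omega=|\xi|^{-d-3}\,d\xi.$$
Hence (11)–(13) yield
$$\|F_\Delta\|^2\lesssim K^{2d+4}\mu^2h^3\int_{\mathbb R^d}|\widehat{\mathbb 1_W}(\xi)|^2\min\{1,|\xi|^{-d-1}\}\,d\xi.$$

The integral of $|\widehat{\mathbb 1_W}|^2$ over any unit cube is $M$. Summing over cubes and using (10) gives $\|F_\Delta\|^2\lesssim K^{2d+4}G/\sqrt L$. For large $C_0$, the excess (8) is therefore at most $\beta G(N+0.1)$. $\square$

### C.4 Proof of Proposition 4.1(a) and (c)

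It suffices to consider networks whose excess is at most $\beta G(N+1)$. For such a network,
$$\|f-F\|^2\lesssim NG,\qquad\sum_jg_j\le2NG.\tag{14}$$

**Rounding the neurons:** Call a neuron *good* if $\sigma_j=1$ and $z_j=\lambda_jz_{\ell_j}$ with $D(\ell_j)<1/4$.

Every other neuron satisfies $\|z_j\|\lesssim g_j/h^2$. This is immediate if $\sigma_j=-1$ or if $z_j$ does not depend on $r$. In the remaining case, $D(\ell_j)\ge1/4$ and $|\ell_j|\lesssim LP+D(\ell_j)$. Then $\|z_{\ell_j}\|\le1+h|\ell_j|\lesssim D(\ell_j)$, and property 2 of Lemma 4.1 applies.

For a good neuron, let $n_t\in\Lambda_t$ be nearest to $\ell_j(t)$. Define $\bar\ell_j\in\mathbb Z^d$ by $\bar\ell_j(t)=n_t$ for $t=0,\mathbf u_1,\dots,\mathbf u_{d-1}$. Then
$$|\bar\ell_j|_\infty\le6LP,\qquad|\ell_j-\bar\ell_j|\lesssim D(\ell_j),\qquad\|z_j-\lambda_jz_{\bar\ell_j}\|\lesssim g_j/h.$$

We claim that $\bar\ell_j\in\Gamma+\mathcal E$. The integer $n_{\mathbf u_1}+n_{-\mathbf u_1}-2n_0$ has absolute value below one, so it is zero. Also, $n_{i\mathbf u_1}\equiv a_i\pmod L$ for some $a_i\in A_i$. Hence $L$ divides $a_1+a_{-1}-2a_0$, which must vanish because $L>2K$. Thus $e=(a_1-a_0,a_0)$ is a line and $\bar\ell_j-e\in\Gamma$.

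Let $\Pi(\ell)$ be the sum of $|\lambda_j|/\mu$ over the good neurons with $\bar\ell_j=\ell$, and put $\Delta=\Pi-\Pi^\circ$. The functions $(\lambda z)_+$ and $|\lambda|z_+$ differ by an affine function. So there is an affine $z_0$ with
$$\|f-F_\Pi-z_0\|\lesssim h^{-2}\sum_jg_j\lesssim\sqrt{NG},$$
where we used $NG\le h^4$. Together with (14), this gives
$$\|F_\Delta+z_0\|^2\lesssim NG.\tag{15}$$

**Recovering the matching constraints:** For $k\in\Gamma$ and $a\in A_i$, define the violations
$$\rho_i(k,a)=\sum_{e:\,e(i)=a}\Pi(k+e)-\mathbb 1_W(k)=\sum_{e:\,e(i)=a}\Delta(k+e),\qquad V_i^2=\sum_{k,a}\rho_i(k,a)^2.$$

Fix $t$ in a slab. The second difference of $F_\Delta+z_0$ in $r$, with step $h/3$, equals
$$\mu\sum_\ell\Delta(\ell)\big(h/3-|r-h\ell(t)|\big)_+.$$
Here $|h\ell(t)|\le6(d+1)/L\le9d/L$, so the nonzero second differences involve only points of the slab. The Fourier transform of $(h/3-|r|)_+$ at frequency $\omega/h$ is $h^2\sin^2(\pi\omega/3)/(\pi\omega)^2$, which is $\gtrsim h^2$ for $\omega\in[1,2]$. Plancherel's theorem therefore gives
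$$\int_{|r|\le10d/L}(F_\Delta+z_0)^2\,dr\gtrsim\mu^2h^3\int_1^2|\widehat\Delta(\omega t,\omega)|^2\,d\omega.$$

Integrate over the slab around $t_1=i$, where the density is $\gtrsim L^2$. Substitute $\omega t=(i\omega+\zeta,\xi_2,\dots,\xi_{d-1})$. The Jacobian is bounded above and below, and the image contains the box
$$\zeta\in[0,1/L],\qquad\xi_2,\dots,\xi_{d-1}\in[0,1],\qquad\omega\in[1,2].$$
Let $\|\cdot\|_{(i)}$ be the $L^2$ norm for the uniform probability measure on this box. We obtain $\|F_\Delta+z_0\|^2\gtrsim L\mu^2h^3\|\widehat\Delta\|_{(i)}^2$. By (10) and (15),
$$\|\widehat\Delta\|_{(i)}^2\lesssim NM/\sqrt L.\tag{16}$$

On the box, $\widehat\Delta=\sum_e\chi(\zeta s_e)\Psi_e$, where
$$\Psi_e=\sum_{k\in\Gamma}\Delta(k+e)\,\chi\Big(\zeta k_1+\sum_{l=2}^{d-1}\xi_lk_l+\omega\big(ik_1+k_d+e(i)\big)\Big).$$
The characters belonging to distinct pairs $(k,e(i))$ are orthonormal, since $k_1,k_d\in L\mathbb Z$ and $1\le e(i)<L$. Consequently, $\|\sum_e\Psi_e\|_{(i)}=V_i$.

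Because $\Pi$ and $\Pi^\circ$ are nonnegative,
$$|\Delta(k+e)|\le\mathbb 1_W(k)+|\rho_i(k,e(i))|,$$
so $\|\Psi_e\|_{(i)}\le\sqrt M+V_i$. Using $|\chi(\zeta s_e)-1|\le2\pi K/L$ and $|\mathcal E|\le K^2$, we find
$$\|\widehat\Delta\|_{(i)}\ge V_i-\frac{2\pi K^3}L\big(\sqrt M+V_i\big).$$
With (16) and our choice of $L$, this gives $V_i^2\lesssim KM/\sqrt L$. Put $\nu_k=\max_{i,a}|\rho_i(k,a)|$. By Cauchy–Schwarz,
$$\sum_{k\in W}\nu_k\lesssim\sqrt K\,L^{-1/4}M.\tag{17}$$

**The cost of one copy:** Let $N'=N+0.4$ if no matching exists, and $N'=N$ otherwise. We claim that, for $k\in W$,
$$\sum_e\sqrt{\Pi(k+e)}\ge N'-3N\nu_k.\tag{18}$$
This is trivial if $\nu_k\ge1$, so assume $\nu_k<1$. For any $i$ and $a\in A_i$, the lines with $e(i)=a$ contribute at least $\sqrt{1-\nu_k}\ge1-\nu_k$. Summing over $a\in A_i$ proves (18) when $N'=N$.

Now suppose that no matching exists. Each element lies on at most one line of weight above $(1+\nu_k)/2$. If every element lay on such a line, these lines would form a matching. So some $a\in A_i$ lies on none. The lines through this element contribute at least
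$$\frac{1-\nu_k}{\sqrt{(1+\nu_k)/2}}\ge\sqrt2\,\big(1-\tfrac32\nu_k\big).$$
Adding the contributions of the other $N-1$ elements of $A_i$ proves (18).

**Summing the penalties:** A good neuron has $h|\ell_j|\lesssim1/L$. Hence $|\nabla z_j|/\|z_j\|\ge1-C/L$, and also $\|z_j\|\ge|\lambda_j|$. By monotonicity, subadditivity, and (3),
$$\begin{aligned}\sum_jR_\epsilon(z_j)&\ge\sum_{k\in W}\sum_e\psi\big(\mu\Pi(k+e),(1-C/L)\sqrt\epsilon\big)\\&\ge(1-C/L)\sqrt{\epsilon\mu}\sum_{k\in W}\sum_e\sqrt{\Pi(k+e)}-MK^2\epsilon/8.\end{aligned}$$
By (10), (17), and (18), this is at least $G(N'-CK^2L^{-1/4})$. For large $C_0$, it is at least $G(N'-0.1)$. Substituting into (8) proves (a) and (c). $\square$

## D Proofs of the Lower Bounds

### D.1 Passing to a Finite Dataset

**Lemma D.1.** *For the distribution of Section 4 and any $\delta\in(0,0.1]$, there is a rational standardized dataset whose optimal value differs from $p_\epsilon^*$ by at most $C\delta$, simultaneously for all $\epsilon\ge0$. For fixed $d$ and rational $\beta$, it can be computed in time polynomial in $P$, $1/\delta$, and the bit length of $\pi^\circ$.*

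*Proof.* Suppose that $(x',y')$ is coupled to $(x,y)$ with
$$\mathbb E|x-x'|^2+\mathbb E(y-y')^2\le\delta^2.$$
Since $S=I$ and $\|y\|\le1/2$, the new pair is standardized. Every affine $z$ satisfies $\|z(x)-z(x')\|\le\delta\|z(x)\|$. So each penalty (5) changes by a factor between $(1-\delta)^2$ and $(1+\delta)^2$.

For either distribution, it suffices to consider networks with objective at most $1/2$. These have $\sum_j\|z_j\|\le1/(2\beta)$, so their outputs change by at most $\delta/\beta$ in norm. Thus the optimal values differ by at most $C\delta$.

To construct the coupling, take an integer $T\ge C\delta^{-2}$ and perform three steps.

1. Move the background mass outside $[-T,T]^d$ to the sample $(0,0)$. Since $|y|\lesssim1+|x|$, the mean squared displacement is $O(1/T)$.
2. Divide the remaining background and the slabs into boxes of side at most $1/T$. Replace each box by its center with the label at that center, and round all inputs and labels to multiples of $1/T$. The labels are $C$-Lipschitz on each continuous component, so this costs $O(T^{-2})$.
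3. Approximate the probabilities of the resulting atoms by multiples of $1/n$, within total variation $T^{-3}$. All coordinates are $O(T)$, so this costs $O(1/T)$.

The number of atoms is polynomial in $T$ and $P$, so a polynomial $n$ suffices. Repeating samples according to their probabilities gives the dataset. The required integrals are of explicit Lipschitz functions with polynomially decaying tails in fixed dimension, so Riemann sums compute them to the required accuracy in polynomial time. $\square$

We also need to express $G$ in terms of $\epsilon$. By (4) and $L\ge(8N)^3$,
$$L^{-12}P^{-(3d+6)}\le\epsilon\le1/P.$$
Hence $M\ge L^{-4}\epsilon^{-d/(3d+6)}$, and
$$G=\sqrt{\frac{\epsilon M}{8N}}\ge L^{-3}\epsilon^{\tau_d}.\tag{19}$$

### D.2 Proof of Theorem 2.2

Take $K=N=1$ and $A_i=\{1\}$, and fix $L=\lceil C_0\rceil$. As $P$ varies, the intervals in (4) cover all sufficiently small $\epsilon$, because consecutive left endpoints have ratio tending to one. Proposition 4.1(a) and (19) give a gap of at least $0.9\beta L^{-3}\epsilon^{\tau_d}$. Lemma D.1, with $\delta$ sufficiently small, gives a finite dataset with at least half this gap. $\square$

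### D.3 Proof of Theorem 3.1

Hulett et al. (2008) proved that the following problem is strongly NP-hard. Given $3N$ distinct positive integers $a_j,b_j,c_j$, decide whether the first two lists can be reordered so that $a_j+b_j=c_j$ for all $j$.

We use the classical encoding of sums as collinear points on three parallel lines (Gajentaan & Overmars, 1995):
$$A_{-1}=\{2a_j\},\qquad A_0=\{c_j\},\qquad A_1=\{2b_j\}.$$
A reordering exists exactly when a matching exists. Therefore, deciding the existence of a matching is NP-hard with $K$ in unary.

Put $L=\lceil C_0\rceil K^{4d+8}$ and $P=L^{3+\lceil4/\eta\rceil}$, and take $\epsilon=L\mu^3h^6$. Since $\epsilon\le1/P$, inequality (19) gives
$$\epsilon^{\tau_d+\eta}\le G/L\le\beta G/100.$$
The numbers $P$, $1/\epsilon$, and $1/G$ are all polynomially bounded in $K$.

A matching has $\binom{d+2}2$ moments, each an integer of absolute value at most $K^{d+1}$. We can therefore enumerate all candidate moment vectors in polynomial time. For each candidate, we proceed as follows.

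1. Use linear programming to find a fractional matching $\pi^\circ$ with these moments. Skip the candidate if there is none.
2. Build the dataset of Lemma D.1, changing the optimal value by at most $\beta G/100$.
3. Run the assumed algorithm to obtain an estimate $\hat p$.
4. Using (9), compute the threshold $p_0^*+\beta G(N+0.2)$ within $\beta G/100$. Accept if $\hat p$ lies below it.

If a matching exists, its own moments lead to acceptance by Proposition 4.1(b). If none exists, every candidate is skipped or rejected by Proposition 4.1(c). The procedure runs in polynomial time, so P = NP. $\square$

### D.4 Proof of Corollary 3.1

**Dimension two:** We make the dependence on the data and on $\beta$ explicit. For $\lambda,k>0$, multiplying all parameters in (1) by $\sqrt\lambda$ shows that
$$p^*_{\lambda k^2\epsilon'}(kx,\lambda y;\lambda\beta')=\lambda^2\,p^*_{\epsilon'}(x,y;\beta').$$
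Fix a rational $\beta'\in(0,\beta_2]$ and set $\lambda=\beta/\beta'$. In the reduction of Appendix D.3 with $d=2$ and $\eta=1$, choose $k$ to be a power of two such that $\epsilon'=\epsilon/(\lambda k^2)$ lies in the interval (4). The rescaled instances have the prescribed $\epsilon$ and $\beta$. The accuracy they require, $\lambda^2\beta'G/100$, is inverse polynomial.

**Full row rank:** Replace the data matrix $X$ of such an instance by $[X,\ \delta I_n]$, with $0<\delta\le1$. This matrix has full row rank. Appending features cannot increase the optimal value.

Conversely, consider a network on the new data whose objective is at most $\|y\|^2/2$, with neurons parametrized as in (5). Put $B=\|y\|^2/(2\beta)$, which is bounded by a constant. Then
$$|a_j|\le\sqrt{2B},\qquad\|\tilde z_j\|\le\sqrt{2B},\qquad\sum_j|\nabla\tilde z_j|\le B/\sqrt\epsilon.$$
Delete the coefficients of the appended features from each $\tilde z_j$. This changes $\tilde z_j$ by at most $\delta|\nabla\tilde z_j|$ in norm and does not increase $|\nabla\tilde z_j|$. So the objective increases by at most $C\delta$, where $C$ may now depend on the fixed $\epsilon$.

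The two optimal values thus differ by at most $C\delta$. An inverse polynomial choice of $\delta$ preserves the reduction. $\square$
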